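# Residual Rescaling Overcomes Non-uniformity: Recovering Document Similarities under Local Input Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to recover the topic-based similarities of $n$ documents when some topics are far rarer than others. Ando and Lee (2001) bounded the error of Latent Semantic Indexing (LSI) in terms of the non-uniformity of the topics and a global input error. They argued that Iterative Residual Rescaling (IRR) compensates for non-uniformity. We give guarantees that involve neither quantity.

Suppose there are $k$ topics, mixed arbitrarily, and the errors in the observed similarities sum to at most $\eta s^2$ in magnitude on every block with at most $s$ rows and $s$ columns. A polynomial-time algorithm, told only $k$, recovers every similarity to within $O(k\eta)$ outside a set of $O(s\log(2n/s))$ documents. It does so for all $s$ at once. Under a spectral form of the condition, an averaged version of IRR loses fewer than $s$ documents, which is optimal up to constants.

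Under random noise, the number of documents lost is polylogarithmic in $n$, whereas global perturbation bounds need topics of size about $\sqrt n$. The results rest on the normalization of relevance scores. Without it, the same guarantees would find planted cliques.

## 1 Introduction

**Background.** LSI represents documents by projecting them onto the leading singular vectors of the term-document matrix. It tends to overlook small topics, because noise accumulated over a large collection can outweigh them. Ando (2000) proposed IRR as a remedy. Before choosing each basis vector, IRR multiplies every residual by the $q$th power of its length.

Ando and Lee (2001) formalized the goal as the *document representation problem*: find, without labels, a subspace in which inner products are entrywise close to the true similarities. Their bound for LSI needs no generative model. It does require, roughly, that the smallest topic have more documents than the spectral norm of the whole error matrix, and that norm usually grows with the collection. They supported IRR by experiment. This leaves the question behind their paper: can an efficient method be proved to work for *every* distribution of documents over topics?

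**Contributions.** We answer this question affirmatively in their framework. It is enough that the input be accurate on average over small sets of documents. We assume nothing about topic sizes, topic overlap, singular value gaps or the source of the errors.

We give two algorithms. The first is a modification of IRR that returns a subspace. Its analysis gives the scaling factor a precise meaning: $q$ selects the operator norm in which the input error is measured. The second needs a weaker hypothesis and has no parameter other than $k$.

We then show that the bounds are tight, up to a constant for the first algorithm and a logarithm for the second. LSI can fail at every dimensionality on inputs where both succeed.

**Notational conventions.** The $i$th column of a matrix $M$ is $m_i$. We write $|x|$ for Euclidean length, $x[l]$ for a coordinate, $\|M\|$ for the spectral norm, and $\langle M,M'\rangle=\operatorname{tr}(M^TM')$. Weight vectors $w,z$ have entries $w_i,z_i$ and diagonal matrices $W,Z$. The all-ones matrix is $J$. The letters $C,c$ denote positive absolute constants, and $n\ge3$.

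## 2 Analyzing non-uniformity

### 2.1 Topic-based similarities

Following Ando and Lee, document $i$ has an unknown vector $a_i\in\mathbb R^k$ of relevance scores, normalized so that $|a_i|=1$. The true similarities are $S=A^TA$. Throughout, $S$ is positive semidefinite of rank at most $k$. Our theorems allow the normalization to be approximate.

We observe a symmetric matrix $G$ and write $E=G-S$. The standard choice is $G=D^TD$, where $D$ is the term-document matrix, but any symmetric matrix is allowed.

An estimate $\widehat S$ **loses at most $b$ documents at accuracy $t$** if there is a set $B$ of at most $b$ documents such that
$$|S_{ij}-\widehat S_{ij}|\le t\qquad\text{for all } i,j\notin B .$$
The case $i=j$ is included, so cosines are accurate too. For single-topic documents and $t<1/3$, every intra-topic pair outside $B$ has a larger cosine than every cross-topic pair outside $B$.

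### 2.2 Local input error

Ando and Lee's input error is $\|E\|$. For an integer $1\le s\le n$, we replace it by the **local spectral error**
$$\epsilon_s=\max_{|T|,|T'|\le s}\|E_{T,T'}\|$$
or by the **block error**
$$\eta_s=\max_{x,y\in\mathcal B_s}|x^TEy|,\qquad \mathcal B_s=\{x:\|x\|_\infty\le 1/s,\ \|x\|_1\le1\}.$$
The extreme points of $\mathcal B_s$ have $s$ entries equal to $\pm1/s$ and the rest zero. Hence $s^2\eta_s$ is within a factor of four of the largest absolute sum of $E$ over a block with at most $s$ rows and $s$ columns. Also,
$$s\,\eta_s\le\epsilon_s\le\|E\|.$$

The gaps can be large. If the errors are independent random signs, then $\|E\|$ is of order $\sqrt n$, while $\epsilon_s=O(\sqrt{s\log n})$.

### 2.3 Guarantees without uniformity

Our first result concerns averaged IRR (Section 3.1). We write $p'$ for the exponent dual to $p$, and $\|E\|_{p'\to p}$ for the operator norm from $\ell_{p'}$ to $\ell_p$. All proofs are in the appendix.

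**Theorem 2.1.** *Let $\lambda>0$, and suppose $|S_{ii}-1|\le k\lambda$ for all $i$. In each case below, averaged IRR stops after $O(k\log(2+1/\lambda))$ eigendecompositions. It returns vectors $\hat a_i$ of dimension at most $k$, with Gram matrix $\widehat S$.*

*(a) If it is run with scale $s$ and $\epsilon_s\le\lambda s$, then $\widehat S$ loses fewer than $s$ documents at accuracy $325k\lambda$.*

*(b) If it is run with scaling factor $q\ge0$ and $\|E\|_{p'\to p}\le\lambda n^{2/p}$, where $p=2q+2$, then*
$$\Big(\frac1{n^2}\sum_{i,j}|S_{ij}-\widehat S_{ij}|^p\Big)^{1/p}\le325k\lambda .$$

*If $G=D^TD$, the $\hat a_i$ are the coordinates of the orthogonal projections of the $d_i$ onto a subspace of the range of $D$.*

Thus $S-\widehat S$ is exactly the deviation matrix of the document representation problem, and (a) bounds its entries. In (b), the case $q=0$ is LSI with the global input error. Larger $q$ gives control of higher moments of the deviation, which are more sensitive to rare topics.

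Our main theorem concerns the algorithm LAYERS (Section 3.2). It needs only the block error, and one output serves every scale.

**Theorem 2.2.** *Given $G$ and $k$, LAYERS solves $O(\log n)$ semidefinite programs and returns a matrix $\widehat S$ with the following property. Let $S$ be any positive semidefinite matrix of rank at most $k$ whose diagonal entries lie within $\xi$ of a common value. Then for every $1\le s\le n$, the estimate $\widehat S$ loses*
$$O\big(s\log(2n/s)\big)\ \text{ documents at accuracy }\ 700\,(k\eta_s+\xi).$$

Intuitively, normalization tells us how much of each document there is to explain. We can therefore recognize the documents that the current representation misses before we know their topic. Concentrating on them removes the noise contributed by all the others.

### 2.4 Related work: rare topics and small clusters

Papadimitriou et al. (2000) and Azar et al. (2001) explain LSI within generative models. Like Ando and Lee, they compare the signal with the whole error matrix. Later entrywise analyses of spectral methods (Abbe et al., 2020; Tran and Vu, 2025) rely on random noise and on incoherence, which a very rare topic violates. Kelner et al. (2023) complete low-rank matrices on most rows without incoherence, and Bakshi et al. (2020) approximate noisy correlation matrices. Both use global Frobenius norms, in which a rare topic is negligible.

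The closest work concerns small clusters in stochastic block models. Ailon et al. (2015) recover large clusters, delete them and recurse. Mukherjee et al. (2023) and Zurek and Chen (2024) remove their assumption of a gap in cluster sizes. For disjoint clusters with independent edges, this approach already reaches far below size $\sqrt n$, and we claim no improvement there. It depends on having a cluster to recover and delete. Our relevance vectors may form a continuum, and our errors may be adversarial. We know of no earlier efficient guarantee in terms of local error at this generality.

Several of our tools are borrowed:

- The recursion in LAYERS follows the deletion idea just described.
- The averaging step and determinant potential in Theorem 2.1 come from optimal design (Kiefer and Wolfowitz, 1960; Wynn, 1970).
- Its scores estimate ridge leverage scores, as in Nyström methods (Alaoui and Mahoney, 2015; Musco and Musco, 2017).
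- Lemma A.2 is a form of the reweighting theorem of Cohen et al. (2015).
- Guédon and Vershynin (2016) used Grothendieck's inequality to control noise in semidefinite programs. Constraining the diagonal to keep a solution spread out is also familiar in robust spectral estimation (e.g. Ivkov and Schramm, 2026).

## 3 Rescaling: two algorithms

### 3.1 Averaged IRR

The algorithm chooses document weights from a convex set $K$. For scale $s$ and for scaling factor $q$, respectively, we use
$$K=\{w\in\mathcal B_s:w\ge0\},\qquad K=\{w\ge0:\|w\|_{(q+1)/q}\le n^{-1/(q+1)}\}.$$
For $v\ge0$, let $\|v\|_K=\max_{w\in K}w^Tv$. In the first case this is the mean of the $s$ largest entries of $v$. In the second it is $(\frac1n\sum_iv_i^{q+1})^{1/(q+1)}$, attained at $w_i\propto v_i^q$.

> **Averaged IRR**$(G,k,\lambda,K)$. Set $w:=0$ and repeat:
>
> 1. Let the diagonal matrix $\Lambda$ hold the eigenvalues of $W^{1/2}GW^{1/2}$ that exceed $2\lambda$. Let $U$ hold corresponding orthonormal eigenvectors.
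> 2. For each $i$, set $\hat a_i:=\Lambda^{-1/2}U^TW^{1/2}g_i$ and
> $$\rho_i:=\big|1-|\hat a_i|^2\big|+\lambda\,|\Lambda^{-1/2}\hat a_i|^2 .$$
> 3. If $\|\rho\|_K\le80k\lambda$, return the $\hat a_i$.
> 4. Choose $w'\in K$ maximizing $w'^T\rho$, and set $w:=(kw+w')/(k+1)$.

When $G=D^TD$, step 1 is LSI applied to the rescaled matrix $DW^{1/2}$. For unit-length documents, the first term of $\rho_i$ is the squared length of the residual. So the choice $w'_i\propto\rho_i^q$ corresponds to Ando's rescaling.

There are three changes to her algorithm. The weights are averaged over rounds, and the whole basis is recomputed in each round. Also, the second term of $\rho_i$ flags documents that rely on a weakly supported direction.

### 3.2 The LAYERS method

Ando and Lee choose $q$ from an estimate of the non-uniformity. LAYERS needs no such choice, because it visits every scale. Each round sets aside the documents that are best explained and continues with the rest.

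> **LAYERS**$(G,k)$. Let $L$ be the set of all documents. While $L\neq\emptyset$:
>
> 1. Set $N:=|L|$. Over $z$ supported on $L$ and symmetric $Y$, maximize $\langle G,Y\rangle$ subject to
> $$0\le z_i\le1,\qquad\sum_iz_i=N/2,\qquad0\preceq Y\preceq Z,\qquad Y_{ii}\le2k/N .$$
> 2. Let $H:=\{i:z_i\ge1/4\}$. For $i\in H$, set $x_i:=y_i/z_i$ and $\gamma_i:=2x_i^Tg_i-x_i^TGx_i$.
> 3. Remove from $L$ the $\lceil N/6\rceil$ members of $H$ with the largest $\gamma_i$. These documents *retire*, each keeping its current $x_i$.
>
> Return $\widehat S_{ij}:=x_i^Tg_j+x_j^Tg_i-x_i^TGx_j$.

Since $N/2\le|H|+(N-|H|)/4$, we have $|H|\ge N/3$, so step 3 is possible.

The vector $x_i$ expresses document $i$ as a combination of documents in $L$, and $\gamma_i$ estimates how much of it that combination explains. The bound on $Y_{ii}$ keeps the combinations spread out, so that the errors average.

We treat eigendecompositions and semidefinite programs as solved exactly. A feasible point within $\kappa N$ of the optimum in step 1 has the same effect on the proof as adding $\kappa$ to $\xi$.

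## 4 Controlled distributions

We now use specially built collections to examine the limits of these results. The first shows that the trade-off between accuracy and lost documents cannot be improved, even with unlimited computation.

**Theorem 4.1.** *Let $b\ge k\ge3$ and $n\ge6b$ be integers, and let $0<\epsilon\le b/k$. There is an input $G$ with the following property. For every estimate $\widehat S$, there is a unit-diagonal $S$ of rank at most $k$, with $\|G-S\|\le\epsilon$, for which $\widehat S$ loses at least $b$ documents at accuracy $k\epsilon/(20b)$.*

Taking $b=s$ and $\epsilon=\lambda s$ shows that Theorem 2.1(a) is optimal up to a constant factor when $s\ge k$. Since $\eta_s\le\epsilon/s$, Theorem 2.2 is optimal up to its logarithm.

The second construction separates rescaling from LSI.

**Theorem 4.2.** *There are two-topic collections of equal-length documents, with $G=D^TD$ and $n\to\infty$, on which both of the following hold. Averaged IRR loses fewer than $\log n$ documents at accuracy $o(1)$. LSI, at every dimensionality, loses $n^{1-o(1)}$ documents at accuracy $1/2$.*

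The third shows that normalization is what makes the problem tractable.

**Theorem 4.3.** *Fix $\xi\in(0,1)$ and $\alpha\in(0,1/2)$, and let $C$ be sufficiently large. Consider inputs for which $S$ has rank at most two, its diagonal lies in $[1-\xi,1]$, and $\epsilon_s\le C\sqrt{s\log n}$ for all $s$. Suppose a polynomial-time algorithm loses at most $n^\alpha/10$ documents at accuracy $\xi/3$ on all such inputs. Then a clique of size $\lceil n^\alpha\rceil$ planted in a uniformly random graph can be found in polynomial time with high probability.*

The planted clique conjecture says that this is impossible. With the same noise and $\xi=0$, Theorem 2.1 loses only $O(\log n)$ documents at any fixed accuracy. So, under the conjecture, an error term of order $\xi$ is unavoidable.

## 5 Unrestricted distributions

In this section the unit vectors $a_1,\dots,a_n$ are arbitrary and only the noise is random.

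**Corollary 5.1.** *Let $d_i=Va_i+\sigma\zeta_i$, where $V\in\mathbb R^{m\times k}$ has orthonormal columns and the $\zeta_i$ are independent standard Gaussian vectors. Let $G$ be $D^TD$ with its diagonal set to zero. Suppose $0<t\le1$ and $\sigma^2\log n\le c\min(t^2,t/k)$, and that*
$$s=\Big\lceil C\Big(\frac{k^2m\sigma^4\log n}{t^2}+\frac kt\Big)\Big\rceil\le n .$$
*With probability at least $1-1/n$, averaged IRR with scale $s$ and $\lambda=t/(650k)$ loses fewer than $s$ documents at accuracy $t$, and LAYERS loses $O(s\log n)$.*

When $m\sigma^4\gg1$, each individual inner product is dominated by noise. For $m\ge2k$, the global error is at least of order $\sigma^2\sqrt{mn}$, and an analysis based on it says nothing about smaller topics.

The block error also covers sparse observations, for which the local spectral error can be large.

**Corollary 5.2.** *Suppose $S$ has nonnegative entries, and let $0<\pi\le1$. Link each pair of distinct documents independently with probability $\pi S_{ij}$, and let $G$ be the adjacency matrix. With probability at least $1-1/n$, the output of LAYERS, divided by $\pi$, loses*
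$$O\Big(\frac{k^2\log^2n}{\pi t^2}\Big)$$
*documents at accuracy $t$, simultaneously for all $t\in(0,1]$.*

## 6 Conclusion

Non-uniformity is not an obstacle to the document representation problem. Rescaling replaces the global input error by a local one, and the resulting bounds are optimal or within a logarithm of optimal.

Our guarantees concern modifications of IRR, and we have proved nothing about Ando's original one-pass algorithm. We have not optimized constants or run experiments. In real text, documents that share a strong non-topical feature will raise the local error, so its size is an empirical question. We also do not know whether the logarithm in Theorem 2.2 can be removed.

## A Appendix

We use Grothendieck's inequality, whose constant is less than 2 (Krivine, 1979).

**Theorem A.1.** *For any real matrix $M$ and vectors $u_l,v_j$ of length at most one,*
$$\Big|\sum_{l,j}M_{lj}\,u_l^Tv_j\Big|\le2\max_{x,y\in\{\pm1\}^n}x^TMy .$$

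Apply this to the matrix with entries $|u_l||v_j|E_{lj}$. It follows that if $(|u_l|)_l\in\alpha\mathcal B_s$ and $(|v_j|)_j\in\beta\mathcal B_s$, then
$$\Big|\sum_{l,j}E_{lj}\,u_l^Tv_j\Big|\le2\alpha\beta\,\eta_s. \tag{1}$$

Both algorithms return an estimate of the form $\widehat S_{ij}=x_i^Tg_j+x_j^Tg_i-x_i^TGx_j$. Define the *true residual* $r_i=a_i-Ax_i$. Expanding $r_i^Tr_j$ gives
$$S_{ij}-\widehat S_{ij}=r_i^Tr_j-x_i^Te_j-x_j^Te_i+x_i^TEx_j. \tag{2}$$
Here and below, $e_j$ is the $j$th column of $E$.

### A.1 Proof of Theorem 2.1

**The weight sets.** In both cases $K$ is convex, contains $0$, and has $\sum_iw_i\le1$ for all $w\in K$. We claim that
$$\|W^{1/2}EW'^{1/2}\|\le\lambda\qquad\text{for all }w,w'\in K. \tag{3}$$
Let $x=W^{1/2}u$ with $|u|=1$.

In case (a), write $sw$ as a convex combination $\sum_T\mu_T\mathbf 1_T$ of indicators of sets of size at most $s$. Then $x=\sum_T\mu_Tx^{(T)}$, where $x^{(T)}[i]=x[i]/(sw_i)$ on $T$ and is zero elsewhere. Moreover,
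$$\sum_T\mu_T|x^{(T)}|^2=\sum_{i:\,w_i>0}\frac{x[i]^2}{sw_i}\le\frac1s ,$$
so $\sum_T\mu_T|x^{(T)}|\le s^{-1/2}$. Decomposing both sides of the bilinear form in this way bounds the norm in (3) by $\epsilon_s/s$.

In case (b), Hölder's inequality gives $\|x\|_{p'}\le\|w\|_{(q+1)/q}^{1/2}\le n^{-1/p}$, which yields (3).

**One round.** Fix $w\in K$ and set
$$M=W^{1/2}GW^{1/2},\quad M_0=W^{1/2}SW^{1/2},\quad F=M-M_0,\quad \Pi=UU^T,\quad M^\dagger=U\Lambda^{-1}U^T.$$
By (3), $\|F\|\le\lambda$. Since $M_0\succeq0$ has rank at most $k$, Weyl's inequality shows that $U$ has at most $k$ columns and that $\|M-\Pi M\|\le2\lambda$. Also $\|M^\dagger\|\le1/(2\lambda)$.

Define
$$c_i=M^\dagger W^{1/2}g_i,\qquad f_i=\Pi W^{1/2}e_i,\qquad\nu_i=|f_i|^2/\lambda .$$
Then $\rho_i=|1-|\hat a_i|^2|+\lambda|c_i|^2$. For every $w'\in K$, (3) gives
$$\sum_iw'_i|f_i|^2=\|U^TW^{1/2}EW'^{1/2}\|_F^2\le k\lambda^2 .$$
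Therefore
$$\|\nu\|_K\le k\lambda. \tag{4}$$

**The output is accurate.** With $x_i=W^{1/2}c_i$, we have $\hat a_i^T\hat a_j=x_i^Tg_j=x_i^TGx_j$, so (2) applies. Its last three terms are $-c_i^Tf_j-c_j^Tf_i+c_i^TFc_j$. Their sum has magnitude at most $\beta_i\beta_j$, where $\beta_i=\sqrt\lambda\,|c_i|+\sqrt{\nu_i}$. By Cauchy–Schwarz,
$$|S_{ij}-\widehat S_{ij}|\le\delta_i\delta_j,\qquad\text{where }\ \delta_i^2=|r_i|^2+\beta_i^2 .$$
Taking $j=i$ in (2) gives $|r_i|^2\le|S_{ii}-|\hat a_i|^2|+\beta_i^2$. Hence
$$\delta_i^2\le k\lambda+4\rho_i+4\nu_i .$$
When the algorithm stops, (4) gives $\|(\delta_i^2)_i\|_K\le325k\lambda$.

In case (a), it follows that fewer than $s$ documents have $\delta_i^2>325k\lambda$. In case (b), the quantity to be bounded is at most $(\frac1n\sum_i\delta_i^p)^{2/p}=\|(\delta_i^2)_i\|_K$.

**Large scores imply large leverage.** Let $\Sigma=\lambda I+AWA^T$ and $\tau_i=\lambda\,a_i^T\Sigma^{-1}a_i$. We claim that
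$$\rho_i\le k\lambda+18\tau_i+4\nu_i. \tag{5}$$
Fix $i$, and drop the subscript from $\tau$ and $\nu$. Let $v=(M_0+\lambda I)^{-1}W^{1/2}A^Ta_i$. The singular value decomposition of $AW^{1/2}$ shows that
$$S_{ii}=\tau+v^T(M_0+\lambda I)v,\qquad\lambda|v|^2\le\tau .$$
We can write $\Pi W^{1/2}g_i=\Pi Mv+h$, where $h=\Pi(\lambda I-F)v+f_i$. The vector $h$ lies in the range of $\Pi$, and $|h|\le\sqrt\lambda\,(2\sqrt\tau+\sqrt\nu)$. Thus $c_i=\Pi v+M^\dagger h$, which gives
$$\lambda|c_i|^2\le\big(2\sqrt\tau+\tfrac12\sqrt\nu\big)^2 .$$
Next, $|\hat a_i|^2=v^T\Pi Mv+2v^Th+h^TM^\dagger h$, so
$$S_{ii}-|\hat a_i|^2=\tau+v^T(M-\Pi M+\lambda I-F)v-2v^Th-h^TM^\dagger h .$$
The magnitude of the right side is at most
$$5\tau+2\sqrt\tau\,(2\sqrt\tau+\sqrt\nu)+\tfrac12(2\sqrt\tau+\sqrt\nu)^2 .$$
The two bounds sum to $15\tau+6\sqrt{\tau\nu}+\frac34\nu\le18\tau+4\nu$. Since $|S_{ii}-1|\le k\lambda$, this proves (5).

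**The algorithm stops.** If the test in step 3 fails, then (4) and (5) give $w'^T\tau\ge(80-5)k\lambda/18\ge4k\lambda$. After the update,
$$\Sigma_{\rm new}\succeq\frac k{k+1}\Big(\Sigma+\frac1kAW'A^T\Big).$$
Using $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, we obtain
$$\frac{\det\Sigma_{\rm new}}{\det\Sigma}\ge\Big(\frac k{k+1}\Big)^k\Big(1+\frac{w'^T\tau}{k\lambda}\Big)\ge\frac5e>1 .$$
Initially $\det\Sigma=\lambda^k$. At all times $\operatorname{tr}(AWA^T)\le1+k\lambda$, so $\det\Sigma\le\lambda^k(2+1/\lambda)^k$. This bounds the number of rounds.

**The subspace.** If $G=D^TD$, the matrix $DW^{1/2}U\Lambda^{-1/2}$ has orthonormal columns, and its transpose maps $d_i$ to $\hat a_i$. ∎

### A.2 Proof of Theorem 2.2

We first show that the semidefinite program always has a feasible point that explains its weighted documents exactly.

**Lemma A.2.** *For every nonempty $L$, the program in step 1 has a feasible point $(z^*,Y^*)$ with $\langle S,Z^*-Y^*\rangle=0$.*

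*Proof.* Fix $\kappa>0$. For $z\in[0,1]^L$, let
$$\ell_i(z)=z_i\,a_i^T(AZA^T+\kappa I)^{-1}a_i .$$
These numbers sum to at most $k$. The set of $z$ with $\ell_i(z)\le2k/N$ for all $i$ is compact and contains $0$. Choose $z$ in it with the largest sum.

Raising $z_i$ does not raise any $\ell_j$ with $j\ne i$. So $z_i<1$ forces $\ell_i(z)=2k/N$. This can happen for at most $N/2$ indices, and therefore $\sum_iz_i\ge N/2$.

Put $Y=ZA^T(AZA^T+\kappa I)^{-1}AZ$. Then $0\preceq Y\preceq Z$ and $Y_{ii}=z_i\ell_i(z)\le2k/N$. Also,
$$\langle S,Z-Y\rangle=\kappa\operatorname{tr}\big[AZA^T(AZA^T+\kappa I)^{-1}\big]\le k\kappa .$$
Scale $(z,Y)$ down so that $\sum_iz_i=N/2$, and take a limit point as $\kappa\to0$. ∎

Now fix $S$ and $s$. Write $\eta=\eta_s$, and let $\omega$ be a value with $|S_{ii}-\omega|\le\xi$ for all $i$. Call a round *large* if $N\ge24s$.

**Step 1: most residuals in a large round are small.** Any feasible $Y$ can be written as $\Phi^T\Phi$, where $|\phi_l|^2\le2k/N$ on $L$ and $\phi_l=0$ elsewhere. Since $N\ge s$,
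$$(|\phi_l|)_l\in\sqrt{2kN}\,\mathcal B_s. \tag{6}$$
By (1), $|\langle E,Y\rangle|\le4kN\eta$. Comparing the optimum $(z,Y)$ with the point from Lemma A.2 gives
$$\langle S,Y\rangle\ge\langle S,Y^*\rangle-8kN\eta\ge(\omega-\xi)N/2-8kN\eta .$$
Also $\langle S,Z\rangle\le(\omega+\xi)N/2$. Thus $\langle S,Z-Y\rangle\le N\theta$, where $\theta=\xi+8k\eta$.

For $i\in H$, the vector $z_ir_i$ is the $i$th column of $A(Z-Y)$. Let $Z^+$ be the pseudoinverse of $Z$. Since $0\preceq Z-Y\preceq Z$, we have $(Z-Y)Z^+(Z-Y)\preceq Z-Y$. Hence
$$\frac14\sum_{i\in H}|r_i|^2\le\sum_{i\in H}z_i|r_i|^2\le\langle S,Z-Y\rangle\le N\theta .$$
So at most $N/12$ members of $H$ have $|r_i|^2>48\theta$.

**Step 2: the linear error terms.** Fix a large round and any set $T$ of $s$ documents. For $j\in T$, let $v_j$ have length $1/s$ and point along $\Phi e_j$. Set $v_j=0$ for $j\notin T$. By (1) and (6),
$$\frac1s\sum_{j\in T}|\Phi e_j|=\sum_{l,j}E_{lj}\,\phi_l^Tv_j\le2\sqrt{2kN}\,\eta .$$
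So fewer than $s$ documents $j$ in the whole collection have $|\Phi e_j|>2\sqrt{2kN}\,\eta$. *Mark* them. For every other $j$ and every $i\in H$,
$$|x_i^Te_j|=\frac{|\phi_i^T\Phi e_j|}{z_i}\le16k\eta. \tag{7}$$

**Step 3: the quadratic error term.** Take two large rounds, possibly the same, with sizes $N\ge N'$. Primes refer to the second. Call $(i,j)\in H\times H'$ *bad* if
$$|x_i^TEx'_j|>64k\eta. \tag{8}$$
Let $h=\lceil s^2/N'\rceil$. Suppose there are $h$ bad pairs $(i_1,j_1),\dots,(i_h,j_h)$ with distinct first members and distinct second members. Define $u_l,v_l\in\mathbb R^h$ by
$$u_l[b]=\pm\,x_{i_b}[l]/\sqrt h,\qquad v_l[b]=x'_{j_b}[l]/\sqrt h,$$
where the sign is that of $x_{i_b}^TEx'_{j_b}$. Then $\sum_{l,j}E_{lj}u_l^Tv_j>64k\eta$.

Since $0\preceq Y\preceq I$, we have $Y^2\preceq Y$. So every row and column of $Y$ has squared length at most $2k/N$. The row bound, together with $z_{i_b}\ge1/4$ and the distinctness of the $i_b$, gives
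$$|u_l|^2\le\frac{32k}{Nh}\le\frac{32k}{s^2}.$$
The column bound gives $\sum_l|u_l|^2\le32k/N$. At most $N$ of the $u_l$ are nonzero, so $\sum_l|u_l|\le\sqrt{32k}$.

Hence $(|u_l|)_l\in\sqrt{32k}\,\mathcal B_s$, and the same argument applies to the $v_l$. By (1), the sum is at most $64k\eta$, a contradiction.

A maximal family of bad pairs with distinct first and distinct second members therefore has fewer than $s^2/N'$ pairs. *Mark* the documents that occur in one such family. There are fewer than $2s^2/N'$ of them, and by maximality they meet every bad pair.

**Step 4: the right documents retire.** Fix a large round. Step 2, and Step 3 applied to this round paired with itself, mark fewer than $2s\le N/12$ documents. For every other $i\in H$, the identity
$$\gamma_i=S_{ii}-|r_i|^2+2x_i^Te_i-x_i^TEx_i$$
gives
$$\big|\gamma_i-\omega+|r_i|^2\big|\le\xi+96k\eta. \tag{9}$$
At least $N/3-N/12-N/12=N/6$ members of $H$ satisfy both (9) and $|r_i|^2\le48\theta$. Each of these has
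$$\gamma_i\ge\omega-49\xi-480k\eta .$$
The retired documents have the largest values of $\gamma_i$, so they satisfy this inequality too. By (9), every unmarked retired document has
$$|r_i|^2\le50\xi+576k\eta. \tag{10}$$

**Step 5: counting.** Let $B$ consist of all marked documents, together with the fewer than $24s$ documents that do not retire in a large round. For $i,j\notin B$, substitute (7), (10) and the negation of (8) into (2). This gives
$$|S_{ij}-\widehat S_{ij}|\le50\xi+(576+32+64)k\eta\le700(k\eta+\xi).$$

Each round leaves at most $5/6$ of $L$. So there are $O(\log n)$ rounds, of which $R=O(\log(2n/s))$ are large. Over the large rounds, $\sum1/N'\le6/(24s)$.

Step 2 marks at most $Rs$ documents in total. Step 3 marks at most $R\cdot2s^2\sum1/N'\le Rs/2$. Hence $|B|\le24s+\frac32Rs$. The algorithm used neither $S$ nor $s$, so the conclusion holds for all of them at once. ∎

### A.3 Proofs for Section 4

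**Proof of Theorem 4.1.** Let $h=2\lceil2b/(k-1)\rceil$ and $t=\epsilon/h$. Then $4b\le(k-1)h\le6b$ and $k\epsilon/(9b)\le t<1$.

Arrange $(k-1)h$ documents in a cycle and cut it into $k-1$ arcs of length $h$. Let $P_{ij}$ be $1$ if $i$ and $j$ share an arc, and $0$ otherwise. Define $P'$ in the same way after shifting the cuts by $h/2$. On these documents, set
$$S=(1-t)J+tP,\qquad S'=(1-t)J+tP' .$$
Assign all other documents to one additional orthogonal topic. Both matrices are positive semidefinite, with unit diagonal and rank at most $k$. Since $0\preceq P,P'\preceq hI$, we have $\|S-S'\|\le th=\epsilon$. Take $G=S$.

Matching the two halves of each arc gives at least $2b$ disjoint pairs on which $S$ and $S'$ differ by $t$. Suppose $\widehat S$ lost fewer than $b$ documents for both matrices at accuracy $k\epsilon/(20b)<t/2$. Then one of these pairs would avoid both exceptional sets, which is impossible. ∎

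**Proof of Theorem 4.2.** Let $\ell$ be a large prime and $h=\lfloor\sqrt\ell\rfloor$. Use one term for each topic and one for each point of $\mathbb F_\ell^2$. The documents are as follows.

- For each polynomial over $\mathbb F_\ell$ of degree at most $h$, create two identical documents on topic 1. They have weight $1$ on the topic's term and weight $\ell^{-1/2}$ on each point of the polynomial's graph.
- Create $\ell^{h-1}$ documents on topic 2. Each has weight $1$ on that topic's term and weight $1$ on a new term of its own.

Every document has squared length $2$. We have $n=2\ell^{h+1}+\ell^{h-1}$, so $\ell^{h-1}=n^{1-o(1)}$ and $h\le\log n$.

The matrix $E$ equals $1$ on the diagonal and on identical pairs. Distinct graphs share at most $h$ points, so all other entries lie in $[0,h/\ell]$. Thus $\epsilon_h\le2+h^2/\ell\le3$. Theorem 2.1(a), with $s=h$ and $\lambda=3/h$, gives the first claim.

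Let $\Xi$ be the submatrix of $D$ indexed by points and topic-1 documents. Counting the polynomials through one or two points gives
$$\Xi\Xi^T=2\ell^{h-2}\,(\ell I-I\otimes J+J\otimes J),$$
whose nonzero eigenvalues are at least $2\ell^{h-1}$. The all-ones vector is an eigenvector of $\Xi^T\Xi$. So the same bound holds for the nonzero eigenvalues of $J+\Xi^T\Xi$, the topic-1 block of the block-diagonal matrix $G$. The topic-2 block has norm $\ell^{h-1}+1$, which is smaller.

LSI therefore either maps every topic-2 document to zero or reproduces the topic-1 block exactly. In the first case it loses all $\ell^{h-1}$ documents on topic 2. In the second it errs by $1$ on $\ell^{h+1}$ disjoint pairs. ∎

**Proof of Theorem 4.3.** Let $Q$ be the planted clique and $h=|Q|$. Let $X$ be the $\pm1$ adjacency matrix, with zero diagonal. Set
$$G=(1-\xi)J+\xi X,\qquad S=(1-\xi)J+\xi\mathbf 1_Q\mathbf 1_Q^T .$$
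Given $Q$, the entries of $E$ above the diagonal are independent and centered. All entries are bounded by $1$.

Apply Hoeffding's inequality to $x^TEy$, where $x$ and $y$ range over $1/4$-nets of the unit spheres on all supports of size $s$. There are at most $(9n)^{2s}$ such pairs. A union bound gives $\epsilon_s\le C\sqrt{s\log n}$ for all $s$, with high probability.

Run the supposed algorithm, and let $B$ be its exceptional set, so $|B|\le h/10$. For $i,j\notin B$, we have $\widehat S_{ij}>1-\xi/2$ exactly when $i,j\in Q$. Let $Q'$ be the set of rows with at least $h/2$ entries above this threshold. Then
$$Q\setminus B\subseteq Q'\subseteq Q\cup B .$$
With high probability, no vertex outside $Q$ has more than $0.6h$ neighbors in $Q$. For large $n$, the clique is then exactly the set of vertices with at least $0.8h$ neighbors in $Q'$. ∎

### A.4 Proofs for Section 5

**Proof of Corollary 5.1.** Let $\widetilde S$ be the Gram matrix of the vectors $V^Td_i$. It has rank at most $k$. Gaussian and chi-squared tail bounds give, with probability at least $1-1/(2n)$,
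$$\max_{i,j}|\widetilde S_{ij}-S_{ij}|=O\big(\sigma\sqrt{\log n}+\sigma^2(k+\log n)\big). \tag{11}$$
By the choice of $c$, this is an arbitrarily small multiple of $t$.

Off the diagonal, $G-\widetilde S$ agrees with $\sigma^2(\Gamma^T\Gamma-(m-k)I)$, where $\Gamma$ is an $(m-k)\times n$ standard Gaussian matrix. The diagonal entries of $G-\widetilde S$ have magnitude at most $2$.

For a fixed set $T$ of columns, with probability at least $1-2e^{-u^2/2}$, every unit vector $x$ satisfies
$$\big|\,|\Gamma_Tx|-\sqrt{m-k}\,\big|\le\sqrt{|T|}+u$$
(Davidson and Szarek, 2001). Take $u$ to be a large multiple of $\sqrt{s\log n}$, and apply a union bound over all $T$ with $|T|\le2s$. Deleting the diagonal of a matrix at most doubles its norm. So, with probability at least $1-1/(2n)$, the local errors of $G-\widetilde S$ satisfy
$$\eta_s\le\frac{\epsilon_s}s=O\Big(\sigma^2\sqrt{\frac{m\log n}s}+\sigma^2\log n+\frac1s\Big).$$
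By the choice of $c$ and $C$, this is an arbitrarily small multiple of $t/k$. Theorems 2.1(a) and 2.2, applied to $\widetilde S$, give accuracy $t/2$. Adding (11) completes the proof. ∎

**Proof of Corollary 5.2.** Let $E=G-\pi S$. For extreme points $x,y$ of $\mathcal B_s$, the off-diagonal part of $s^2x^TEy$ is a sum of at most $s^2$ independent centered terms. Each is bounded by $2$ and has variance at most $4\pi$. The diagonal contributes at most $\pi s$.

Bernstein's inequality and a union bound over at most $(2n)^{2s}$ pairs give
$$\eta_s=O\Big(\sqrt{\frac{\pi\log n}s}+\frac{\log n}s\Big)$$
for all $s$, with probability at least $1-1/n$.

Apply Theorem 2.2 to $\pi S$, with $\xi=0$ and $s=\lceil Ck^2\log n/(\pi t^2)\rceil$. For large $C$ we have $700k\eta_s\le\pi t$, as required. If this $s$ exceeds $n$, the claim is trivial. ∎
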